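# An Inductive Proof of the Suboptimality Bound for Distributed Submodular Maximization with Random Partitions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of agents can shorten sequential greedy planning by splitting at random into groups that plan in parallel. Corah and Michael proved that such planners obtain half of the optimal value in expectation, less a prescribed additive loss, when the number of groups is chosen from the redundancy between agents. Their objectives are normalized, non-decreasing and submodular, and satisfy supermodularity of conditioning. This note gives a simpler, self-contained proof with the same assumptions and constants, for both the global and the local rule for choosing groups. One induction on the agents replaces the pairwise redundancy lemma and all three telescoping sums of the original argument. The induction reveals the first agent's action to the others, and each agent that had ignored it acquires at most one edge weight of regret.**

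## I. Introduction

Coverage and information-gathering tasks often ask each agent in a team to select one action so as to maximize a shared monotone submodular objective. Agents that choose greedily in turn obtain half of the optimal value [1], but they need one planning step per agent. Gharesifard and Smith [2] and Grimsman et al. [3] study planners whose agents ignore some earlier decisions and can therefore work in parallel. For general objectives, the guarantees deteriorate as parallelism increases. Dutta et al. [4] survey this area.

Corah and Michael [5] recover a constant factor by exploiting additional structure. For objectives with supermodularity of conditioning, they charge each ignored decision to a redundancy weight between two agents [5, Theorem 2]. Their main theorem [5, Theorem 3] shows that randomly assigning agents to planning steps keeps the expected charge within a given budget. A fixed number of steps then suffices when the total redundancy is at most a fixed multiple of the optimal value.

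Their proof tracks marginal gains and uses three telescoping sums. One expands the union of the optimal and computed solutions, and another expands the computed solution. The third proves a pairwise redundancy lemma, which bounds the gain that an action loses to a set of ignored actions. The later treatments known to us keep these tools. Corah's thesis [6] and Downie et al. [7] reuse the lemma. Xu and Tzoumas [8] use the first two expansions and measure redundancy against all non-neighbors together.

This note instead tracks *regret*, the amount by which an agent's action falls short of its best action given what it knows. We fix the first agent's action, reveal it to everyone, and recurse. The agents that had ignored this action acquire some regret, and the weights of their edges to the first agent pay for it. Only one action is revealed at a time, so no estimate for a set of ignored actions is needed.

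Several ingredients come from earlier work. Induction by conditioning on the first greedy choice is the method of Lehmann, Lehmann, and Nisan [9] for sequential allocation with full information. It is closely related to the exchange arguments of Buchbinder et al. [10] and Ward and Živný [11]. Additive terms for inexact local decisions appear in later analyses of distributed planners [12, 13], alongside a separate term for missing information. Our contribution is to convert missing information into regret inside the induction. The final averaging over random partitions is that of [5], and we include it in full.

## II. Background

Let $f:2^\Omega\to\mathbb R$ be a set function on a finite ground set. Commas in arguments denote unions, elements stand for singletons, and $f(C|A)=f(C,A)-f(A)$. The function is *normalized* if $f(\emptyset)=0$ and *non-decreasing* if $f(C|A)\ge0$ for all $A,C$. It is *submodular* if

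$$f(C|B)\le f(C|A) \tag{1}$$

whenever $A\subseteq B\subseteq\Omega$ and $C\subseteq\Omega\setminus B$. It has *supermodularity of conditioning* if, for all such $A,B,C$ and all $X\subseteq\Omega$,

$$f(X|B)-f(X|B,C)\le f(X|A)-f(X|A,C). \tag{2}$$

## III. Problem Statement

Agents $1,\dots,n$ have non-empty action sets $\mathcal X_1,\dots,\mathcal X_n$ that partition $\Omega$. The feasible sets, which contain at most one action per agent, form a partition matroid $\mathcal I$. The goal is to approximate

$$X^\star\in\arg\max_{X\in\mathcal I}f(X), \tag{3}$$

where $f$ has the four properties in Sec. II. A *joint action* is a set $X=\{x_1,\dots,x_n\}$ with $x_i\in\mathcal X_i$, and subscripts such as $X_{\mathcal N}$ or $X_{2:n}$ select the actions of the indicated agents. By monotonicity, we may take $X^\star$ to be a joint action.

The *redundancy* between distinct agents $i$ and $j$ is

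$$w_{ij}=\max_{x\in\mathcal X_i,\;y\in\mathcal X_j}\big[f(x)-f(x|y)\big]. \tag{4}$$

The bracket equals $f(x)+f(y)-f(x,y)$, so $w_{ij}=w_{ji}\ge0$.

## IV. Planning with Limited Information

In the model of [2], agent $i$ observes the decisions of its in-neighbors $\mathcal N_i\subseteq\{1,\dots,i-1\}$ and selects

$$x_i^d\in\arg\max_{x\in\mathcal X_i}f(x|X^d_{\mathcal N_i}), \tag{5}$$

with ties broken arbitrarily. The *deleted edges* $\tilde{\mathcal E}=\{(i,j)\mid j<i,\ j\notin\mathcal N_i\}$ record which earlier decisions are ignored.

## V. Analysis using Regret

Define the regret of an action $x\in\mathcal X_i$, given actions $S$ of other agents, as

$$r(x|S)=\Big[\max_{z\in\mathcal X_i}f(z|S)\Big]-f(x|S). \tag{6}$$

Suppose that agent $i$ learns of one more action $y\in\mathcal X_j$. The maximum in (6) cannot rise, by (1). The subtracted term falls by at most $f(x)-f(x|y)\le w_{ij}$, by (2) with $X=\{x\}$, $A=\emptyset$, $B=S$, and $C=\{y\}$. Hence

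$$r(x|S,y)\le r(x|S)+w_{ij} \tag{7}$$

for all $i\ne j$, $x\in\mathcal X_i$, $y\in\mathcal X_j$, and $S\in\mathcal I$ containing no action of $i$ or $j$. This is our only use of (2).

**Theorem 1 (Suboptimality in terms of regret):** Let $f$ be normalized, non-decreasing, and submodular, and let $w_{ij}$ be any numbers satisfying (7). For any sets $\mathcal N_i\subseteq\{1,\dots,i-1\}$ and any joint actions $X$ and $Y$,

$$f(Y)\le 2f(X)+L,\qquad\text{where}\quad L=\sum_{i=1}^n r(x_i|X_{\mathcal N_i})+\sum_{(i,j)\in\tilde{\mathcal E}}w_{ij}. \tag{8}$$

*Proof:* We use induction on $n$. Both sides vanish for $n=0$. Otherwise, remove agent 1 from the team and from every $\mathcal N_i$, and give the remaining agents the objective $f'=f(\cdot|x_1)$. Its gains and regrets are those of $f$ with $x_1$ added to the conditioning set, so it satisfies the hypotheses with the same weights. Let $L'$ be the value of $L$ for this smaller problem.

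An agent $i$ that observed $x_1$ keeps its regret. An agent $i$ that ignored $x_1$ acquires at most $w_{i1}$ additional regret by (7), while the term $w_{i1}$ leaves the second sum. The regret $r_1=r(x_1|\emptyset)$ of agent 1 leaves the first sum. Thus $L'\le L-r_1$, and

$$
\begin{aligned}
f(Y)&\le f(y_1)+f(x_1,Y_{2:n}) &&\text{(submodularity, monotonicity)}\\
&\le r_1+2f(x_1)+f'(Y_{2:n}) &&\text{(since } f(y_1)\le f(x_1)+r_1\text{)}\\
&\le r_1+2f(x_1)+2f'(X_{2:n})+L' &&\text{(induction)}\\
&\le 2f(X)+L. &&\blacksquare
\end{aligned}
$$

Agents that obey (5) have zero regret. Taking $X=X^d$ and $Y=X^\star$ therefore gives [5, Theorem 2].

**Corollary 1.1 (Cost of deleted edges):** For problem (3) with weights (4), every planner (5) satisfies

$$f(X^\star)\le2f(X^d)+\sum_{(i,j)\in\tilde{\mathcal E}}w_{ij}. \tag{9}$$

## VI. Planners with Random Partitions

### A. Assigning agents to planning steps

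Each agent $i$ independently draws a step $d_i$ uniformly from $\{1,\dots,k_i\}$. It then maximizes its marginal gain given the actions of all agents $j$ with $d_j<d_i$. Agents that draw the same step plan in parallel.

Write $W_i=\sum_{j\ne i}w_{ij}$ for the redundancy of agent $i$ and $W=\frac12\sum_iW_i$ for the total. Given a per-agent budget $\gamma>0$, the two rules of [5] are

$$k_i=\left\lceil\frac{W}{n\gamma}\right\rceil\ \ \text{(global)},\qquad\qquad k_i=\left\lceil\frac{W_i}{2\gamma}\right\rceil\ \ \text{(local)}. \tag{10}$$

We take $k_i=1$ if the formula gives zero.

### B. Expected suboptimality

The following is the main theorem of Corah and Michael [5, Theorem 3].

**Theorem 2 (Bound for random partitions):** Let $f$ be normalized, non-decreasing, and submodular, with supermodularity of conditioning. For every $\gamma>0$ and either rule in (10),

$$f(X^\star)\le2\,\mathbb E[f(X^d)]+n\gamma. \tag{11}$$

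*Proof:* For any outcome of the draws, listing the agents by step gives a planner (5) whose deleted edges are exactly the pairs with $d_i=d_j$. Whatever the value of $d_j$, agent $i$ matches it with probability at most $1/k_i$. Taking expectations in (9), with each pair counted from both ends, gives

$$f(X^\star)-2\,\mathbb E[f(X^d)]\le\frac12\sum_{i=1}^n\sum_{j\ne i}w_{ij}\Pr(d_i=d_j)\le\sum_{i=1}^n\frac{W_i}{2k_i}.$$

Under the local rule, each term of the last sum is at most $\gamma$. Under the global rule, that sum equals $W/k_1\le n\gamma$. ■

The constant-factor guarantees [5, Corollaries 3.1 and 3.2] follow by choosing the budget.

**Corollary 2.1 (Constant factor in a fixed number of steps):** In the setting of Theorem 2, suppose that $0<W\le\alpha f(X^\star)$. Let $\epsilon>0$ and $\gamma=\epsilon W/(\alpha n)$. Then both rules satisfy

$$\mathbb E[f(X^d)]\ge\frac{1-\epsilon}{2}f(X^\star), \tag{12}$$

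and the global rule uses at most $\lceil\alpha/\epsilon\rceil$ steps.

*Proof:* Here $n\gamma\le\epsilon f(X^\star)$ and $W/(n\gamma)=\alpha/\epsilon$. ■

If $W=0$, a single step already obtains half of the optimal value by (9).

## VII. Discussion

The proofs above use only the definitions. The original proof is also short, and the saving lies in the deterministic bound (9). Even when specialized to a single action, the pairwise redundancy lemma needs its own telescoping sum over ignored actions, nested inside the sums over agents. Here there is one recursion, and each deleted edge is handled by one application of (7). Two observations show that the earlier intermediate steps are not implicitly required.

### A. The bound on lost gains is not needed

Add a constant $M>0$ to $f$ on every non-empty set, as if every action detected one common event of value $M$. The new objective is normalized, non-decreasing, and submodular. Its regrets are unchanged, because $r(x|S)=\max_{z\in\mathcal X_i}f(z,S)-f(x,S)$ compares two non-empty sets. Theorem 1 thus applies with the old weights.

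However, every lost gain $f(x)-f(x|y)$ grows by $M$ and exceeds the old weight once $M$ is large. The estimate supplied by the pairwise redundancy lemma can therefore be false under the hypotheses of Theorem 1. Overlap that affects all of an agent's actions equally does not change its decision and need not be charged.

### B. Infeasible sets are not needed

The proof in [5] begins by evaluating $f(X^\star,X^d)$, where an agent may hold two actions. Every set evaluated in Secs. V and VI is feasible. The results therefore also hold when $f$ is defined only on $\mathcal I$ and the assumptions are imposed only among the subsets of each joint action. This is the setting of submodularity in every orthant [11].

That setting is strictly larger. Let $\mathcal X_1=\{a,a'\}$ and $\mathcal X_2=\{b,b'\}$, and give every non-empty feasible set the value 1, except that $f(a',b')=2$. On the subsets of each joint action, $f(S)$ is either $|S|$ or $\min(|S|,1)$, and both functions have all four properties in Sec. II. Yet a non-decreasing submodular extension to $2^\Omega$ would require

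$$2\le f(\Omega)\le f(a,b)+f(a'|b)+f(b'|a)=1.$$

## VIII. Conclusion

Revealing one agent's action exchanges the weights of its deleted edges for at most the same amount of regret. This observation lets a single induction prove the deleted-edge bound of Corah and Michael. Averaging over the random steps then yields their main theorem, for both planners and with the original assumptions and constants.
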